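\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bV}{\mathbb V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Forward-Backward Stochastic Linear-Quadratic Optimal Controls:
The Backward Dimension and the Price of Time-Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

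\begin{abstract}
A linear-quadratic problem for a decoupled forward-backward stochastic system has a pre-committed value and a closed-loop equilibrium value. We ask how large their ratio can be when the backward state has dimension $m$ and the forward system is arbitrary. The coefficients are deterministic and the weights are nonnegative, with positive definite weights on the control, on $Z$ and on $Y(t)$. If the running cost dominates the source term of the backward equation and the discount rates are bounded, the ratio is at most $e^{\cC m}$. Here $\cC$ is independent of the forward system and of its dimension, and no smallness is required. Suppose further that the generator and the running weight on $Y$ vanish, that there is no discounting, and that the weight on $Z$ is $\kappa$ times the weight on $Y(t)$. Then we find the worst ratio exactly, for all $m$ and all $\kappa>0$: it is the $m$-th iterate at $1$ of an explicit scalar map. It equals $e^{\kappa-1}/\kappa$ for $m=1$, grows like $\sqrt m/2$ for $\kappa=2$, and grows exponentially for $\kappa>2$. The proofs rest on a bound for a Gramian formed from the non-symmetric part of the equilibrium Riccati equation.
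\end{abstract}

\section{Introduction}

Throughout, $T>0$, $W(\cdot)$ is a scalar Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. For $(t,x)\in[0,T)\times\R^n$, we consider the state equation
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)\,ds+(CX+Du)\,dW(s),\\
dY=-(\widehat AX+\widehat Bu+\widehat CY+\widehat DZ)\,ds+Z\,dW(s),\qquad s\in[t,T],\\
X(t)=x,\qquad Y(T)=HX(T).
\end{cases}
\end{equation}
Here $Y,Z$ take values in $\R^m$, and $u$ belongs to the space $\mathcal U[t,T]$ of square-integrable adapted $\R^k$-valued processes. The cost functional is
\begin{align}
\cJ(t,x;u)=\frac12\E_t\Big[&\int_t^T\big(\ip{Q(t,s)X}{X}+\ip{R(t,s)u}{u}+\ip{M(t,s)Y}{Y}+\ip{N(t,s)Z}{Z}\big)ds\nonumber\\
&+\ip{G_1(t)X(T)}{X(T)}+\ip{G_2(t)Y(t)}{Y(t)}\Big].\label{cost}
\end{align}
Its essential infimum over $\mathcal U[t,T]$ is the \emph{pre-committed value} $V^0(t,x)$.

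Wang, Yong, and Zhou \cite{WYZ} observed that this problem is time-inconsistent even when no weight depends on $t$. A controller who cannot commit therefore follows an equilibrium strategy, in the tradition of Strotz \cite{Strotz}, and pays the \emph{equilibrium value} $\bV(t,x)\ge V^0(t,x)$. L\"u and Ma \cite{LM} characterized the linear closed-loop equilibria by an equilibrium Riccati equation (ERE, for short). L\"u, Ma, and Wang \cite{LMW} then solved the ERE in every dimension through an a priori bound on $\bV$.

The constant in that bound grows with $n$, $A$ and $C$, and it does not involve $B$ or $D$. It therefore cannot tell whether the equilibrium makes good use of the control. This suggests the following question.

\medskip\noindent{\bf Problem (P).} Fix the backward dimension $m$ and the data attached to $(Y,Z)$. Does $\bV/V^0$ stay bounded as the forward system varies? If so, what is its supremum?
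\medskip

The two values have been compared in particular portfolio models; see Basak and Chabakauri \cite{BC} and Vigna \cite{Vigna}. For linear-quadratic problems with conditional expectations, pre-committed and equilibrium solutions were constructed by Yong \cite{Yong} and by Wang and Yong \cite{WY}. The closest worst-case result in the literature seems to be that of Kleinberg, Oren, and Raghavan \cite{KOR}: on any acyclic graph, a sophisticated agent with present bias $b$ pays at most $b$ times the optimal cost, and this is sharp. We borrow from them the idea of maximizing the cost ratio over all environments. Related prices of anarchy were studied by Ba\c sar and Zhu \cite{BZ} and by Carmona, Graves, and Tan \cite{CGT}. These works do not treat the feature studied here, which is the role of the backward dimension.

We write $|\cdot|$ for the Euclidean and spectral norms and make the following assumptions.

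\medskip\noindent{\bf (A1)} The coefficients of \eqref{state} are deterministic, measurable and bounded. The weights are deterministic, symmetric and continuous, and have continuous derivatives in $t$. Moreover, $R>0$ and $Q,M,G_1\ge0$.

\medskip\noindent{\bf (A2)} For some $L\ge1$, we have $L^{-1}I\le N,G_2\le LI$ and $|M|,|\widehat C|,|\widehat D|\le L$. Each of the six weights $\mathcal W$ satisfies $0\le\partial_t\mathcal W\le L\mathcal W$, and
\[
|\widehat A(s)x+\widehat B(s)u|^2\le L\big(\ip{Q(s,s)x}{x}+\ip{R(s,s)u}{u}\big)\qquad\text{for all }s,x,u.
\]

Put $A_\Theta=A+B\Theta$, $C_\Theta=C+D\Theta$ and $\widehat A_\Theta=\widehat A+\widehat B\Theta$. A weight written without arguments is evaluated at $t=s$. The ERE reads
\begin{equation}\label{ERE}
\begin{cases}
\partial_sP_1(t,s)+P_1(t,s)A_\Theta+A_\Theta^\top P_1(t,s)+C_\Theta^\top\big[P_1(t,s)+P_2^\top N(t,s)P_2\big]C_\Theta\\
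\qquad+Q(t,s)+\Theta^\top R(t,s)\Theta+P_2^\top M(t,s)P_2=0,\qquad 0\le t\le s\le T,\\
\dot P_2+P_2A_\Theta+\widehat A_\Theta+\widehat CP_2+\widehat DP_2C_\Theta=0,\\
P_1(t,T)=G_1(t),\qquad P_2(T)=H,
\end{cases}
\end{equation}
where, with $P(s)=P_1(s,s)$ and $\cR=R+D^\top(P+P_2^\top NP_2)D$,
\begin{equation}\label{Theta}
\Theta=-\cR^{-1}\big[B^\top P+D^\top(P+P_2^\top NP_2)C+(\widehat B+P_2B+\widehat DP_2D)^\top G_2P_2\big].
\end{equation}
Our assumptions imply those of \cite{LMW}, from which we quote the following.

\begin{proposition}[{\cite[Theorem 1.1, Proposition 1.1, Lemma 2.6]{LMW}}]
Under {\rm(A1)--(A2)}, \eqref{ERE} has a unique continuous solution with $P_1\ge0$. The function $\Theta$ is a closed-loop equilibrium strategy, and its cost is
\[
\bV(t,x)=\tfrac12\ip{V(t)x}{x},\qquad V=P+P_2^\top G_2P_2.
\]
\end{proposition}

Exact constants will be computed under one more assumption.

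\medskip\noindent{\bf (A3)} The functions $\widehat A,\widehat B,\widehat C,\widehat D,M$ vanish, no weight depends on $t$, and $N$ is constant.
\medskip

In this case $G_2$ weighs the conditional mean of $HX(T)$ and $N$ weighs its conditional covariance. We define the \emph{price of time-inconsistency} $\mathfrak P(N,G_2)$ as the least constant such that $\bV\le\mathfrak P(N,G_2)V^0$ for all $T,n,k$ and all $A,B,C,D,H,Q,R,G_1$ allowed by (A1) and (A3).

Our method has three steps.
\begin{itemize}
\item[(i)] A deviation from the equilibrium moves the predicted backward state $P_2X$ through the matrix
\begin{equation}\label{beta}
\beta=(\widehat B+P_2B+\widehat DP_2D)\cR^{-1/2}.
\end{equation}
We show that the $m\times m$ Gramian $\int_0^T\beta\beta^\top ds$ is bounded independently of the forward system. Thus each backward direction carries a finite budget.
\item[(ii)] A reflected matrix equation converts the way this budget is spent into a bound on $\bV/V^0$.
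\item[(iii)] For proportional weights, we show that the worst case spends the $m$ budgets one after another. This is the hardest step, since the matrices involved need not commute.
\end{itemize}

We can now state the main results.

\begin{theorem}\label{T1}
Let {\rm(A1)--(A2)} hold. There is a constant $\cC$, depending only on $L$ and $T$, such that
\[
\bV(t,x)\le e^{\cC m}\,V^0(t,x),\qquad (t,x)\in[0,T)\times\R^n.
\]
\end{theorem}

For $\kappa>0$ and $p\ge1$, define
\begin{equation}\label{Phi}
\Phi_\kappa(p)=\max_{0\le r\le1}e^{(\kappa-1)r}\Big(\frac r\kappa+(1-r)p\Big),\qquad
p_0(\kappa)=1,\quad p_{j+1}(\kappa)=\Phi_\kappa(p_j(\kappa)).
\end{equation}
For $p=1$ the maximum is attained at $r=1$, so $\Phi_\kappa(1)=e^{\kappa-1}/\kappa$.

\begin{theorem}\label{T2}
Let $N,G_2$ be positive definite, and let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of $G_2^{-1}N$ in any order. In the class {\rm(A1)--(A3)},
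\[
\Phi_{\kappa_m}\circ\dots\circ\Phi_{\kappa_1}(1)\le\mathfrak P(N,G_2)\le\prod_{i=1}^m\frac{e^{\kappa_i-1}}{\kappa_i}.
\]
\end{theorem}

\begin{theorem}\label{T3}
In the class {\rm(A1)--(A3)}, for every $m\ge1$, $\kappa>0$ and positive definite $G_2\in\R^{m\times m}$,
\[
\mathfrak P(\kappa G_2,G_2)=p_m(\kappa).
\]
As $m\to\infty$, with some $c_\kappa>0$,
\[
p_m(\kappa)\sim
\begin{cases}
c_\kappa\big(e^{\kappa-2}/(\kappa-1)\big)^m,&\kappa>2,\\
\sqrt m/2,&\kappa=2,\\
1/(\kappa(2-\kappa)),&\kappa<2.
\end{cases}
\]
\end{theorem}

The same constant governs general generators on short horizons.

\begin{theorem}\label{T4}
For each $\delta>0$ there is $T_0=T_0(L,m,\kappa,\delta)>0$ with the following property. If {\rm(A1)--(A2)} hold, $G_2$ is constant, $N=\kappa G_2$ and $T\le T_0$, then $\bV\le(p_m(\kappa)+\delta)V^0$.
\end{theorem}

\begin{remark}\rm
Theorem \ref{T3} shows that the exponential order in Theorem \ref{T1} is optimal. It also shows that neither of the lower bounds on $N$ and $G_2$ can be removed, since $p_1(\kappa)\to\infty$ as $\kappa\to0$ and as $\kappa\to\infty$. The lower bound in Theorem \ref{T2} is approached, on any given horizon, by systems with $n=m$ and a scalar control. Hence the constant in Theorem \ref{T4} is sharp as well.
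\end{remark}

\begin{remark}\rm
The two bounds in Theorem \ref{T2} coincide when $N-G_2$ has rank at most one. We do not determine $\mathfrak P(N,G_2)$ for general non-proportional weights.
\end{remark}

Section \ref{S2} contains two preliminary lemmas. In Section \ref{S3} we bound the Gramian and prove Theorem \ref{T1}. Theorems \ref{T2}, \ref{T3} and \ref{T4} are proved in Sections \ref{S4}, \ref{S5} and \ref{S6}. Below, $\cC$ denotes a generic constant that depends only on $L$ and on an upper bound for $T$.

\section{Preliminary results}\label{S2}

\subsection{The ERE along an arbitrary control}

For $u\in\mathcal U[t,T]$ with forward state $X$, set
\begin{gather*}
\eta=P_2X,\qquad \zeta=P_2(CX+Du),\qquad w=\cR^{1/2}(u-\Theta X),\\
\ell=\ip{QX}{X}+\ip{Ru}{u},\qquad g=\widehat AX+\widehat Bu+\widehat C\eta+\widehat D\zeta .
\end{gather*}
Every $w\in\mathcal U[t,T]$ arises from exactly one $u$, namely the outcome of the feedback $u=\Theta X+\cR^{-1/2}w$. By (A2), $|g|^2\le\cC(\ell+|\eta|^2+|\zeta|^2)$.

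\begin{lemma}\label{L21}
Under {\rm(A1)--(A2)}, the matrix $\Lambda(s)=\partial_tP_1(t,s)|_{t=s}$ satisfies $0\le\Lambda\le LP$, and
\begin{gather}
d\eta=(\beta w-g)\,ds+\zeta\,dW,\qquad \eta(T)=Y(T),\label{eta}\\
\frac{d}{ds}\E_t\ip{PX}{X}=\E_t\big[|w|^2-2\ip{G_2\eta}{\beta w}-\ell-\ip{M\eta}{\eta}-\ip{N\zeta}{\zeta}+\ip{\Lambda X}{X}\big].\label{PX}
\end{gather}
\end{lemma}

\begin{proof}
For fixed $\Theta$ and $P_2$, the first equation of \eqref{ERE} is a Lyapunov equation. Its solution depends linearly and monotonically on the weights. Hence $\partial_tP_1$ exists, is continuous, and lies between $0$ and $LP_1$. In particular, $\dot P=\Lambda+\partial_sP_1(t,s)|_{t=s}$ a.e.

Let $v=u-\Theta X$, so that $dX=(A_\Theta X+Bv)ds+(C_\Theta X+Dv)dW$. The drift of $\eta$ is
\[
-(\widehat A_\Theta+\widehat CP_2+\widehat DP_2C_\Theta)X+P_2Bv=-g+(\widehat B+\widehat DP_2D+P_2B)v,
\]
which gives \eqref{eta}. By It\^o's formula and \eqref{ERE}, the drift of $\ip{PX}{X}$ plus $\ell+\ip{M\eta}{\eta}+\ip{N\zeta}{\zeta}$ equals
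\[
\ip{\Lambda X}{X}+\ip{\cR v}{v}+2\big\langle[\cR\Theta+B^\top P+D^\top(P+P_2^\top NP_2)C]X,v\big\rangle.
\]
By \eqref{Theta} and \eqref{beta}, the last term is $-2\ip{G_2\eta}{\beta w}$.
\end{proof}

\subsection{A reflected matrix equation}

The next lemma is deterministic. It uses a running maximum, as in Skorokhod's reflection problem.

\begin{lemma}\label{L22}
Let $N\in\R^{m\times m}$ be positive definite with eigenvalues $\kappa_i$, and let $\Gamma=N-I$. Let $\Sigma$ be a symmetric, Lipschitz, nonincreasing matrix function on $[0,T]$ with $\Sigma(T)=I$. Put
\[
S=\Sigma+\Gamma\ge N,\qquad F=\Sigma S^{-1}\Sigma=\Sigma-\Gamma+\Gamma S^{-1}\Gamma .
\]
There is a unique continuous function $p$ such that
\begin{equation}\label{refl}
p(s)=\max_{s\le s'\le T}\lambda_{\max}\big(F(s')^{-1}\Pi(s')\big),\qquad \Pi(s)=N^{-1}-\int_s^Tp\,\dot\Sigma\,ds'.
\end{equation}
It is Lipschitz and nonincreasing, $p(T)=1$, and $N^{-1}\le\Pi\le pF$. The matrix $K=\Sigma\Pi^{-1}\Sigma-\Sigma/p$ satisfies
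\begin{equation}\label{K}
K(T)=\Gamma,\qquad K\ge\Gamma/p,\qquad \dot K=pK(\Sigma^{-1})'K-(1/p)'\,\Sigma .
\end{equation}
Moreover,
\begin{equation}\label{prod}
p(0)\le\prod_{i=1}^m e^{\kappa_i-1}/\kappa_i .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\lambda_{\max}(F^{-1}\Pi)=\lambda_{\max}(F^{-1/2}\Pi F^{-1/2})$. Replacing $p$ by $\tilde p$ thus changes the maximum in \eqref{refl} by at most a constant times $\int_s^T|p-\tilde p|$. Picard iteration gives existence and uniqueness. The stated properties of $p$ and $\Pi$ follow from \eqref{refl} and $F(T)=N^{-1}$.

Inverting $\Pi\le pF$ gives $\Sigma\Pi^{-1}\Sigma\ge S/p$, that is, $K\ge\Gamma/p$. Since $\dot\Pi=p\dot\Sigma$,
\[
\dot K=-p\,(\Sigma\Pi^{-1}-I/p)\,\dot\Sigma\,(\Pi^{-1}\Sigma-I/p)-(1/p)'\Sigma,
\]
which is the equation in \eqref{K}.

To prove \eqref{prod}, let $h=\tr(S\Sigma^{-1})-m-\log\det(S\Sigma^{-1})\ge0$ and
\[
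\Delta=\dot F-\dot\Sigma=-\Gamma S^{-1}\dot\Sigma S^{-1}\Gamma\ge0 .
\]
Using $S^{-1}\Gamma\Sigma^{-1}=\Sigma^{-1}-S^{-1}$, we get
\[
\tr(F^{-1}\Delta)=-\tr\big[\dot\Sigma\,(\Sigma^{-1}\Gamma\Sigma^{-1}-\Sigma^{-1}+S^{-1})\big]=\dot h .
\]
At almost every $s$ with $\dot p(s)\neq0$, the matrix $(pF-\Pi)(s)$ has a null vector $y\ne0$, for otherwise $p$ would be constant near $s$. The nonnegative function $\ip{(pF-\Pi)y}{y}$ has zero derivative at $s$. Hence
\[
-\dot p/p=\ip{\Delta y}{y}/\ip{Fy}{y}\le\tr(F^{-1}\Delta)=\dot h .
\]
The bound $-\dot p/p\le\dot h$ also holds where $\dot p=0$. Therefore $\log p(0)\le h(T)=\sum_i(\kappa_i-1-\log\kappa_i)$.
\end{proof}

\section{A priori estimates independent of the forward system}\label{S3}

\begin{proposition}\label{P31}
Let {\rm(A1)--(A2)} hold. For all $(t,x)$ and all deterministic $w\in L^2(t,T;\R^k)$,
\begin{equation}\label{budget}
\Big|G_2(T)^{1/2}\Big(P_2(t)x+\int_t^T\beta w\,ds\Big)\Big|^2\le c\,\Big(\ip{V(t)x}{x}+\int_t^T|w|^2ds\Big)
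\end{equation}
with $c=1+\cC\sqrt T$. Under {\rm(A3)} one can take $c=1$, and the inequality is then strict when $x=0$ and $w\ne0$.
\end{proposition}

\begin{proof}
Use the control that produces $w$. Put $\bar\eta=\E_t\eta$, $\bar g=\E_tg$ and $\cE=\E_t\ip{PX}{X}+\ip{G_2\bar\eta}{\bar\eta}$. Because $w$ is deterministic, the terms containing $\beta$ in \eqref{eta} and \eqref{PX} cancel:
\begin{equation}\label{dE}
\dot\cE=|w|^2-\E_t\big[\ell+\ip{M\eta}{\eta}+\ip{N\zeta}{\zeta}-\ip{\Lambda X}{X}\big]+\ip{\dot G_2\bar\eta}{\bar\eta}-2\ip{G_2\bar\eta}{\bar g}.
\end{equation}
We have $|\bar g|^2\le\cC(|\bar\eta|^2+\E_t[\ell+|\zeta|^2])$. Young's inequality therefore gives
\[
\dot\cE\le|w|^2+\cC\cE-\tfrac12\E_t[\ell+\ip{N\zeta}{\zeta}].
\]
Let $\cE_0$ be the bracket on the right of \eqref{budget}. By Gronwall's inequality, $\cE\le e^{\cC T}\cE_0$ and $\int_t^T|\bar g|^2ds\le\cC\cE_0$. Now \eqref{budget} follows from
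\[
P_2(t)x+\int_t^T\beta w\,ds=\bar\eta(T)+\int_t^T\bar g\,ds .
\]
Under (A3), $g=0$ and \eqref{dE} gives $\cE(T)+\E_t\int_t^T\ell\,ds\le\cE_0$. If $x=0$ and $w\neq0$, then $u\ne0$, so the integral is positive.
\end{proof}

\begin{corollary}\label{C31}
Under {\rm(A1)--(A2)}, $\int_0^T|\beta|^2ds\le\cC m$. Suppose in addition that $G_2=I$ and that \eqref{budget} holds with a constant $c$, strictly when $x=0$ and $w\neq0$. Then
\begin{equation}\label{Sigma}
\Sigma(s)=\Big(I-\frac1c\int_s^T\beta\beta^\top ds'\Big)^{-1}
\end{equation}
satisfies the hypotheses of Lemma \ref{L22}, and $P_2^\top\Sigma P_2\le cV$.
\end{corollary}

\begin{proof}
Let $\mathcal G=\int_t^T\beta\beta^\top ds$, and let $y$ be a unit eigenvector with eigenvalue $a>0$. Take $x=0$ and $w=\beta^\top y$ in \eqref{budget}. This gives $a\le Lc$, so $\int_t^T|\beta|^2ds\le\tr\mathcal G\le\cC m$. Under the additional hypotheses it gives $a<c$, so $\Sigma$ is well defined.

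Finally, take $y=\Sigma(t)P_2(t)x$ and $w=\beta^\top y/c$. Then $P_2(t)x+\int_t^T\beta w\,ds=y$, and \eqref{budget} becomes $\ip{(I-\mathcal G/c)y}{y}\le c\ip{V(t)x}{x}$. This is the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $u\in\mathcal U[t,T]$, and now let $\cE=\E_t[\ip{PX}{X}+(L+1)|\eta|^2]$. Then $\cE(t)\ge2\bV(t,x)$. By Lemma \ref{L21} and $N\le LI$,
\[
\dot\cE\ge\E_t\big[|w|^2-\cC|\beta||\eta||w|-\ell-L|\eta|^2+|\zeta|^2-\cC|\eta||g|\big]\ge-\cC(1+|\beta|^2)\cE-2\E_t\ell .
\]
Gronwall's inequality and Corollary \ref{C31} yield
\[
2\bV(t,x)\le e^{\cC m}\,\E_t\Big[\ip{G_1(T)X(T)}{X(T)}+(L+1)|Y(T)|^2+2\int_t^T\ell\,ds\Big].
\]
By (A2), $\mathcal W(s,s)\le e^{LT}\mathcal W(t,s)$ for $\mathcal W=Q,R$, and $G_1(T)\le e^{LT}G_1(t)$. Reading the equation of $Y$ forward in time, we also get
\begin{equation}\label{Yest}
\sup_{t\le s\le T}\E_t|Y(s)|^2\le\cC\Big(|Y(t)|^2+\E_t\int_t^T(\ell+|Z|^2)ds\Big)\le\cC\cJ(t,x;u).
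\end{equation}
Hence $\bV(t,x)\le e^{\cC m}\cJ(t,x;u)$ for every $u$, after enlarging $\cC$.
\end{proof}

\section{Bounds on the price with a vanishing generator}\label{S4}

In this section (A1)--(A3) hold. An invertible linear change of $(Y,Z)$ preserves both values. We may therefore assume that $G_2=I$ and $N=\diag(\kappa_i)$. Write $\Gamma=N-I=\diag(\gamma_i)$ and $\xi=HX(T)$. By It\^o's isometry,
\begin{equation}\label{J3}
2\cJ=\E_t\Big[\int_t^T\ell\,ds+\ip{G_1X(T)}{X(T)}+|\xi|^2+\ip{\Gamma(\xi-\E_t\xi)}{\xi-\E_t\xi}\Big].
\end{equation}

\subsection{Upper bound}

\begin{proposition}\label{P41}
Define $\Sigma$ by \eqref{Sigma} with $c=1$, and $p$ by Lemma \ref{L22}. Then $\bV(t,x)\le p(t)V^0(t,x)$.
\end{proposition}

\begin{proof}
Fix $u$. Let $\tilde\eta=\eta-\E_t\eta$ and $\cE=\E_t[\ip{VX}{X}/p+\ip{K\tilde\eta}{\tilde\eta}]$. Lemma \ref{L21} gives
\[
\frac d{ds}\E_t\ip{VX}{X}=\E_t\big[|w|^2-\ip{\Gamma\zeta}{\zeta}-\ell\big],\qquad d\tilde\eta=\beta(w-\E_tw)\,ds+\zeta\,dW .
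\]
Using \eqref{K}, $(\Sigma^{-1})'=\beta\beta^\top$ and $\E_t\tilde\eta=0$, we obtain
\begin{equation}\label{square}
\dot\cE=\E_t\Big[\Big(\frac1p\Big)'\big(\ip{VX}{X}-\ip{\Sigma\tilde\eta}{\tilde\eta}\big)+\frac1p\big|w+p\beta^\top K\tilde\eta\big|^2+\Big\langle\Big(K-\frac\Gamma p\Big)\zeta,\zeta\Big\rangle-\frac\ell p\Big].
\end{equation}
Here $(1/p)'\ge0$, and $\E_t\ip{VX}{X}\ge\E_t\ip{\Sigma\eta}{\eta}\ge\E_t\ip{\Sigma\tilde\eta}{\tilde\eta}$ by Corollary \ref{C31}. Hence $\dot\cE\ge-\E_t\ell$. Since $\tilde\eta(t)=0$, $p(T)=1$ and $K(T)=\Gamma$, formula \eqref{J3} gives
\[
2\bV(t,x)/p(t)=\cE(t)\le\cE(T)+\E_t\int_t^T\ell\,ds=2\cJ(t,x;u).\qedhere
\]
\end{proof}

Together with \eqref{prod}, this proves the upper bound in Theorem \ref{T2}.

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
{\bf Step 1.} Take $n=m$, $k=1$, $A=C=0$, $Q=G_1=0$, $H=I$ and $R=\e>0$. Divide $[0,T]$ into $2m-1$ intervals. On an interval \emph{of type $(j,i)$}, let $B=b\,\mathbf e_j$ and $D=\mathbf e_i$. Here $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis, and the constant $b\ge0$ is chosen separately on each interval.

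For this system $\Theta=-\cR^{-1}B^\top V$, and \eqref{ERE} gives
\[
\dot V=VB\cR^{-1}B^\top V,\qquad \dot P_2=P_2B\cR^{-1}B^\top V,\qquad V(T)=P_2(T)=I .
\]
Hence $P_2=V$, $\cR=\e+D^\top(V+V\Gamma V)D$, and $V^{-1}=\diag(\omega_l)$ is diagonal.

We compare with the classical problem of minimizing $\E[\e\int_0^Tu^2ds+\ip{NX(T)}{X(T)}]$; see \cite[Chapter 6]{YZ}. Its Riccati equation is
\[
\widetilde P'=\widetilde PB(\e+D^\top\widetilde PD)^{-1}B^\top\widetilde P,\qquad\widetilde P(T)=N,
\]
so $\widetilde P^{-1}=\diag(\pi_l)$ is also diagonal. We have $\omega_l(T)=1$ and $\pi_l(T)=1/\kappa_l$. On an interval of type $(j,i)$ only the $j$-th entries move, and
\begin{equation}\label{diag}
-\dot\omega_j=\frac{b^2}{\e+(\omega_i+\gamma_i)/\omega_i^2},\qquad -\dot\pi_j=\frac{b^2}{\e+1/\pi_i}.
\end{equation}
Along the optimal feedback of the classical problem, $\widetilde P\,\E X$ is constant, so $\E X(T)=N^{-1}\widetilde P(0)x$. By \eqref{J3}, this control satisfies
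\[
2\cJ(0,x;u)=\ip{\widetilde P(0)x}{x}-\ip{\Gamma\,\E X(T)}{\E X(T)}.
\]
Taking $x=\mathbf e_m$, we get
\begin{equation}\label{ratio}
\mathfrak P(N,I)\ge\frac{\pi_m(0)}{\omega_m(0)}\Big(1-\frac{\gamma_m}{\kappa_m^2\pi_m(0)}\Big)^{-1}.
\end{equation}
The denominators in \eqref{diag} remain positive at $\e=0$, because $\omega_i+\gamma_i\ge\kappa_i$. The right sides grow at most linearly. By continuous dependence, \eqref{ratio} also holds for the solution of \eqref{diag} with $\e=0$.

\smallskip
{\bf Step 2.} Let $\e=0$. On an interval of type $(j,i)$, the choice of $b$ lets us raise $\omega_j$ by any amount as time runs backward, and
\[
d\pi_j/d\omega_j=a_i,\qquad a_i:=\pi_i(\omega_i+\gamma_i)/\omega_i^2 .
\]
If $i\ne j$, then $a_i$ is constant on the interval. If $i=j$, then $\rho_j:=(\pi_j/\omega_j)e^{\gamma_j/\omega_j}$ is constant. In the latter case, as $\omega_j\to\infty$, both $a_j$ and $\pi_j/\omega_j$ tend to $\rho_j$, and $\pi_j\to\infty$.

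Going backward from $T$, use the types $(1,1),(2,1),(2,2),(3,2),\dots,(m,m)$. On the first interval, $\rho_1=e^{\gamma_1}/\kappa_1=\Phi_{\kappa_1}(1)$. On the interval of type $(j,j-1)$, raise $\omega_j$ from $1$ to $1/r$, where $r\in(0,1]$. On the next interval we then have
\[
\rho_j=e^{\gamma_jr}\big(r/\kappa_j+(1-r)a_{j-1}\big).
\]
Choose $r$ nearly optimal in \eqref{Phi}, and then make $\omega_j$ large. By induction, $a_j$ and $\pi_j/\omega_j$ can be brought arbitrarily close to $\Phi_{\kappa_j}\circ\dots\circ\Phi_{\kappa_1}(1)$, with $\pi_j$ arbitrarily large. The claim now follows from \eqref{ratio}.
\end{proof}

\section{The exact price with proportional weights}\label{S5}

The purpose of this section is to improve \eqref{prod} as follows.

\begin{proposition}\label{P51}
If $N=\kappa I$ in Lemma \ref{L22}, then $p(0)\le p_m(\kappa)$.
\end{proposition}

For $\kappa=1$ this is \eqref{prod}. We thus assume that $\gamma=\kappa-1\ne0$ and $\tau^*:=\log p(0)>0$.

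\subsection{A change of time}

We use $\tau=\log p$ as the new time. For $\tau\in[0,\tau^*]$, let $s(\tau)=\max\{s:p(s)=e^\tau\}$. At $s=s(\tau)$ the maximum in \eqref{refl} is attained at $s'=s$, so $pF-\Pi$ is singular there. The matrix $U=\gamma^{-2}(\gamma I-\Sigma+\Pi/p)$ equals $I/\kappa$ at $s=T$ and satisfies
\[
F-\Pi/p=\gamma^2(S^{-1}-U),\qquad \frac d{ds}(pU)=\gamma^{-2}\,\frac{dp}{ds}\,(2\gamma I-S).
\]
From now on $U$ and $S$ are evaluated at $s(\tau)$, and a dot denotes $d/d\tau$. Since $s=s(\log p(s))$ wherever $dp/ds\neq0$, a change of variables gives
\begin{equation}\label{U}
e^\tau U(\tau)=\frac I\kappa+\gamma^{-2}\int_0^\tau e^a\big(2\gamma I-S(a)\big)da,\qquad\text{so}\qquad \gamma^2(\dot U+U)=2\gamma I-S .
\end{equation}
Here $S\ge\kappa I$ is bounded and nondecreasing, and
\begin{equation}\label{touch}
S(\tau)^{-1}-U(\tau)\ \text{is positive semi-definite and singular for every }\tau\in[0,\tau^*].
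\end{equation}
Since $\dot U+U$ is nonincreasing, \eqref{U} gives $e^\tau U-I/\kappa\ge(e^\tau-1)(\dot U+U)$. Equivalently,
\begin{equation}\label{chord}
\dot U\le\frac{U-I/\kappa}{e^\tau-1}\qquad\text{a.e.}
\end{equation}
Let $\bar\lambda$ be the scalar solution of \eqref{U} with $S\equiv\kappa$. It satisfies \eqref{chord} with equality, and $U\le\bar\lambda I<I/\kappa$ for $\tau>0$. In particular, $U$ is decreasing. Moreover, $\bar\lambda(\tau)>0$ exactly when $\tau<\tau_\infty$, where $\tau_\infty=-\log(1-\gamma^2)$ if $\gamma<1$ and $\tau_\infty=\infty$ otherwise. By \eqref{touch}, $U$ always has a positive eigenvalue, so $\tau^*<\tau_\infty$.

We parametrize $\lambda\in[0,1/\kappa]$ by $\lambda=r/(1+\gamma r)$ with $r\in[0,1]$, and put
\[
\sigma(r)=\gamma r-\log(1+\gamma r).
\]
The function $\sigma$ is strictly increasing on $[0,1]$, and
\begin{equation}\label{dsigma}
\frac{d\sigma}{d\lambda}=\frac{\gamma^2\lambda}{(1-\gamma\lambda)^2},\qquad
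\frac{d\sigma}{d\lambda}\Big(\frac1\kappa-\lambda\Big)=\frac{\gamma^2r(1-r)}{\kappa}.
\end{equation}
For $0\le\tau<\tau_\infty$, the parameter of $\bar\lambda(\tau)$ is
\[
\bar r(\tau)=1-\frac{\kappa(e^\tau-1)}{\gamma(\kappa e^\tau-1)},
\]
which has a negative derivative. With $p=e^\tau$, the function maximized in \eqref{Phi} has derivative $\gamma(p-1/\kappa)(\bar r-r)e^{\gamma r}$, and $\gamma(p-1/\kappa)>0$. Its maximum is therefore attained at $\bar r$, which gives
\begin{equation}\label{phi}
\varphi(\tau):=\log\Phi_\kappa(e^\tau)=\tau+\sigma(\bar r(\tau)),\qquad
\dot\varphi=1-\frac{\gamma^2\bar r(1-\bar r)}{\kappa(e^\tau-1)}=(1-\bar r)(1+\gamma\bar r).
\end{equation}
Thus $\varphi$ is strictly increasing and maps $[0,\tau_\infty)$ into itself. We must prove that $\tau^*\le\varphi^m(0)$, where $\varphi^m$ denotes the $m$-th iterate.

\subsection{An auxiliary vector field}

For $0<\tau<\tau_\infty$ and $0<z-\tau<\sigma(1)$, define $r$ by $\sigma(r)=z-\tau$, and set
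\[
\hat r=\min\{r,\,1-\bar r(\tau)\},\qquad f(\tau,z)=1-\frac{\gamma^2\hat r(1-\hat r)}{\kappa(e^\tau-1)}.
\]
The function $f$ is locally Lipschitz, and it is smooth off the curve $\mathcal K=\{r=1-\bar r(\tau)\}$. If $z\le\varphi(\tau)$, then $r\le\bar r$. In that case $\hat r\le1/2$ and $\hat r(1-\hat r)=\min\{r(1-r),\bar r(1-\bar r)\}$. Consequently,
\begin{equation}\label{f}
0<\dot\varphi(\tau)=f(\tau,\varphi(\tau))\le f(\tau,z)<1,\qquad f(\tau,z)\ge1-\frac{\gamma^2r(1-r)}{\kappa(e^\tau-1)}.
\end{equation}
Let
\[
\mathcal D=\{(\tau,z):\ 0<\tau<\tau_\infty,\ \ \tau<z,\ \ \varphi(0)\le z\le\varphi(\tau)\}.
\]

\begin{lemma}\label{L51}
On $\mathcal D\setminus\mathcal K$, the function $\chi=\partial_\tau\log f$ is nonincreasing in $z$ for each fixed $\tau$.
\end{lemma}

\begin{proof}
Put $p=e^\tau$ and $q=\kappa(p-1)-\gamma^2\hat r(1-\hat r)>0$. Up to a function of $\tau$ alone, $\chi$ equals
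\[
\partial_\tau\log q=\big[\kappa p-\gamma^2(1-2\hat r)\,\partial_\tau\hat r\big]/q .
\]
Where $r>1-\bar r$, this does not depend on $z$. When $z$ increases through $\mathcal K$, $\partial_\tau\hat r$ jumps from a negative to a positive value, so $\chi$ cannot jump upward.

It remains to treat the region $r<1-\bar r$, where $\hat r=r\le1/2$. Write $y=\gamma r$ and $v=\gamma(1-r)$. Since $\partial_\tau r=-(1+y)/(\gamma^2r)$, direct computation gives
\[
\partial_\tau\log q=1+\frac{(1-r)(1+y)^2}{rq},\qquad
\frac{\partial}{\partial r}\,\frac{rq}{(1-r)(1+y)^2}=\frac{\kappa(p-1)[1-y(1-2r)]-2rv^2}{(1-r)^2(1+y)^3}.
\]
So it suffices to show that
\begin{equation}\label{goal}
\kappa(p-1)\,[1-y(1-2r)]\ge2rv^2 .
\end{equation}
The condition $z\ge\varphi(0)$ means $\kappa p\ge(1+y)e^v$. As $\kappa=1+y+v$, this gives
\begin{equation}\label{reach}
\kappa(p-1)\ge y(e^v-1)+e^v-1-v .
\end{equation}

Suppose $\gamma>0$. Then $0<y<\gamma(1-\bar r)<1$. By \eqref{reach} and $e^v\ge1+v+v^2/2$, the left side of \eqref{goal} is at least
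\[
v^2\Big[\frac{1+r}{2(1-r)}+\frac y2\Big]\big[1-y(1-2r)\big].
\]
For fixed $r$, the product of the brackets is a concave function of $y\in[0,1]$. Its endpoint values are $\frac{1+r}{2(1-r)}$ and $\frac{2r}{1-r}$, and both are at least $2r$.

Suppose $\gamma<0$. Then $1-y(1-2r)\ge1$ and $-(1-r)<v<0$. For $v\le0$ one has $e^v-1-v\ge v(e^v-1)/2$ and $1-e^v\ge|v|(1-|v|/2)$. Hence \eqref{reach} gives
\[
\kappa(p-1)\ge(1-e^v)\,|v|\,\frac{1+r}{2(1-r)}\ge v^2\frac{(1+r)^2}{4(1-r)}\ge2rv^2 .
\]
The last step is the inequality $(1-3r)^2\ge0$. This proves \eqref{goal} in both cases.
\end{proof}

\subsection{Motion of the eigenvalues}

Let $\lambda_1\le\dots\le\lambda_\nu$ be the positive eigenvalues of $U(\tau)$, with parameters $r_i$. Their number $\nu=\nu(\tau)\ge1$ is nonincreasing and right-continuous, and $\nu(0)=m$. Put
\[
z_i(\tau)=\tau+\sigma(r_i(\tau)).
\]

\begin{lemma}\label{L52}
For $0<\tau\le\tau^*$ we have $(\tau,z_i)\in\mathcal D$. For almost every $\tau$,
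\[
\dot z_i=(1-\theta_i)f(\tau,z_i),\qquad\text{where }\ \theta_i\ge0\ \text{ and }\ \theta_1+\dots+\theta_\nu\ge1 .
\]
\end{lemma}

\begin{proof}
From $U\le\bar\lambda I$ we get $z_i\le\varphi(\tau)$, so \eqref{f} applies. For almost every $\tau$, the matrix $U$ and its ordered eigenvalues are differentiable. Their derivatives are the eigenvalues of the compressions of $\dot U$ to the eigenspaces of $U$ \cite[Theorem II.5.4]{Kato}. Thus $\dot\lambda_i=\dot U_{ii}$ in a suitable orthonormal eigenbasis.

Let a subscript $+$ denote compression to the span of the eigenvectors with positive eigenvalues. Set
\[
O=\diag\Big(\frac{d\sigma}{d\lambda}(\lambda_i)\Big)^{1/2},\qquad \Xi=I+O\,(\dot U)_+\,O .
\]
Then $\dot z_i=\Xi_{ii}$. By \eqref{U} and \eqref{dsigma},
\begin{equation}\label{Xi}
\Xi=(I-\gamma U_+)^{-1}\big(I-U_+^{1/2}S_+U_+^{1/2}\big)(I-\gamma U_+)^{-1}.
\end{equation}
If $\Xi$ were positive definite, the positive part of $U$ would be strictly smaller than $S^{-1}$, contradicting \eqref{touch}. On the other hand, \eqref{chord}, \eqref{dsigma} and \eqref{f} give $\Xi\le\Xi_0:=\diag(f(\tau,z_i))$. Therefore $I-\Xi_0^{-1/2}\Xi\,\Xi_0^{-1/2}$ is positive semi-definite and has an eigenvalue at least $1$. Its diagonal entries are the required $\theta_i$.

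It remains to check that $z_i\ge\varphi(0)$. As long as $\nu=m$, we have $0<U\le S^{-1}$, so $\Xi\ge0$ by \eqref{Xi}. Hence $z_i\ge z_i(0)=\varphi(0)$ during this period. When an eigenvalue first reaches $0$, the difference $z_1-\tau$ tends to $0$. This can only happen at a time $\tau\ge\varphi(0)$, and from then on $z_i>\tau\ge\varphi(0)$.
\end{proof}

\subsection{Completion of the proof}

Lemma \ref{L52} describes a scheduling problem. There are $\nu$ resources, and the $i$-th is used at rate $\theta_i$. If it were used at rate $1$ from now on, it would be exhausted at time $z_i$. The next argument is a differential version of the interchange argument of scheduling theory \cite{Smith}.

\begin{proof}[Proof of Proposition \ref{P51}]
{\bf Step 1.} Fix $\tau\in(0,\tau^*]$. Let $\psi_j$ solve $\psi_j'(a)=f(a,\psi_j(a))$ with $\psi_j(\tau)=z_j(\tau)$, and define
\[
\tau_0=\tau,\qquad \tau_j=\psi_j(\tau_{j-1}),\qquad j=1,\dots,\nu .
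\]
We claim that $\tau_{j-1}<\tau_j\le\varphi(\tau_{j-1})$ and that the graph of $\psi_j$ over $[\tau,\tau_j]$ lies in $\mathcal D$.

By \eqref{f}, $\varphi$ solves the same equation. So, as long as they stay above the diagonal $z=a$, the $\psi_j$ are strictly increasing and $\psi_1\le\dots\le\psi_\nu\le\varphi$. We have $\psi_j(a)>a$ on $[\tau,\tau_{j-1}]$: this is clear for $j=1$, and for $j>1$ it follows from $\psi_j\ge\psi_{j-1}$ and induction. Hence $\tau_j$ is defined and $\tau_{j-1}<\tau_j\le\varphi(\tau_{j-1})<\tau_\infty$. For $a\in(\tau_{j-1},\tau_j]$ we have $\psi_j(a)>\tau_j\ge a$. This proves the claim. In particular,
\begin{equation}\label{chain}
\tau<\tau_\nu\le\varphi^m(\tau).
\end{equation}

{\bf Step 2.} We show that $\tau_\nu$, as a function of $\tau$, is nonincreasing on each interval where $\nu$ is constant. It is locally Lipschitz there. Along a solution $\psi_j$, and also along a horizontal line, $r$ decreases while $1-\bar r$ increases. Such a curve therefore meets $\mathcal K$ at most once, and transversally. The usual formula for the dependence on initial data thus applies. With $d_j=f(\tau_{j-1},\tau_j)>0$, Lemma \ref{L52} gives, for almost every $\tau$,
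\begin{align*}
\dot\tau_j&=d_j\dot\tau_{j-1}-\theta_jf(\tau,z_j)\exp\Big(\int_\tau^{\tau_{j-1}}\partial_zf(a,\psi_j(a))\,da\Big)\\
&=d_j\dot\tau_{j-1}-\theta_jd_j\exp\Big(-\int_\tau^{\tau_{j-1}}\chi(a,\psi_j(a))\,da\Big).
\end{align*}
The second line uses $\frac d{da}\log f(a,\psi_j(a))=\chi+\partial_zf$.

Let $l<j$ and $a\in(\tau_{l-1},\tau_l)$. Then $(a,\tau_l)\in\mathcal D$ and $\psi_j(a)\ge\psi_l(a)\ge\tau_l$. Moreover, $f(a,\tau_l)\to1$ as $a\uparrow\tau_l$. By Lemma \ref{L51},
\[
\int_{\tau_{l-1}}^{\tau_l}\chi(a,\psi_j(a))\,da\le\int_{\tau_{l-1}}^{\tau_l}\chi(a,\tau_l)\,da=-\log d_l .
\]
Hence $\dot\tau_j\le d_j\dot\tau_{j-1}-\theta_jd_1\cdots d_j$. Starting from $\dot\tau_0=1$, we obtain
\[
\dot\tau_\nu\le d_1\cdots d_\nu\,(1-\theta_1-\dots-\theta_\nu)\le0 .
\]

{\bf Step 3.} Suppose that $\nu$ drops to $\nu'$ at some time. Just before that time, carry out Step 1 with only the $\nu'$ largest $z_j$. Since the $\psi_j$ are increasing, the resulting number is at most $\tau_\nu$. It is also continuous at the time of the drop. Thus $\tau_\nu$ has no upward jump, and it is nonincreasing on all of $(0,\tau^*]$. By \eqref{chain}, $\tau^*\le\varphi^m(\tau)$ for every $\tau\in(0,\tau^*]$. Letting $\tau\downarrow0$ completes the proof.
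\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The equality follows from Propositions \ref{P41} and \ref{P51} and the lower bound in Theorem \ref{T2}. For $\kappa=1$, all $p_j=p_j(\kappa)$ equal $1$. Otherwise \eqref{phi} reads
\[
\frac{p_{j+1}}{p_j}=\frac{e^{y_j}}{1+y_j},\qquad y_j=\gamma-1+\frac{\gamma}{\kappa p_j-1}.
\]
Since $\tau<\varphi(\tau)<\tau_\infty$ on $[0,\tau_\infty)$, the sequence $p_j$ increases to $e^{\tau_\infty}$. This settles the case $\kappa<2$. If $\kappa=2$, then $y_j=1/(2p_j-1)\to0$, so $p_{j+1}^2-p_j^2\to1/4$. If $\kappa>2$, let $\mu=e^{\gamma-1}/\gamma>1$. Then $\mu\le p_{j+1}/p_j\le\mu(1+O(1/p_j))$, so $p_j/\mu^j$ converges to a finite positive limit.
\end{proof}

\section{The price with a general generator on short horizons}\label{S6}

\begin{proof}[Proof of Theorem \ref{T4}]
After a change of $(Y,Z)$ and of $L$, we may assume that $G_2=I$. Let $T\le1$ and $\gamma=\kappa-1$. Fix $\e\in(0,1)$ so small that
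\[
\hat\kappa:=1+c(\gamma+\e)>0,\qquad\text{where }c=1+2\e .
\]
Below, $\cC_\e$ depends only on $L,m,\kappa,\e$.

For small $T$, \eqref{budget} holds with the constant $1+\e$. Thus Corollary \ref{C31} applies with $c$, and its proof shows that $\Sigma\le(c/\e)I$. Apply Lemma \ref{L22} to this $\Sigma$ and the matrix $\hat\kappa I$. By Proposition \ref{P51} and $\Pi\ge I/\hat\kappa$,
\[
p\le p_m(\hat\kappa),\qquad |K|\le\cC_\e,\qquad K/c\ge(\gamma+\e)I/p .
\]
Fix $u$, and let $\cE=\E_t[\ip{VX}{X}/p+\ip{K\tilde\eta}{\tilde\eta}/c]$, where $\tilde\eta=\eta-\E_t\eta$. Then
\[
p\,\cE\ge\E_t[|\eta|^2+\gamma|\tilde\eta|^2]\ge\min\{1,\kappa\}\,\E_t|\eta|^2 .
\]
By Lemma \ref{L21}, formula \eqref{square} holds with $K/c$, $\Sigma/c$ and $\gamma I$ in place of $K$, $\Sigma$ and $\Gamma$, and with the additional term
\[
\E_t\Big[\frac1p\big(\ip{\Lambda X}{X}-\ip{M\eta}{\eta}-2\ip{\eta}{g}\big)-\frac2c\ip{K\tilde\eta}{g}\Big].
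\]
The term containing $\zeta$ in \eqref{square} is now at least $\e|\zeta|^2/p_m(\hat\kappa)$. Since $|g|^2\le\cC(\ell+|\eta|^2+|\zeta|^2)$, Young's inequality gives $\dot\cE\ge-(1+\e)\E_t\ell-\cC_\e\cE$. Therefore, with $\xi=Y(T)$,
\[
\frac{2\bV(t,x)}{p_m(\hat\kappa)}\le e^{\cC_\e T}\,\E_t\Big[\ip{G_1(T)X(T)}{X(T)}+|\xi|^2+(\gamma+\e)|\xi-\E_t\xi|^2+(1+\e)\int_t^T\ell\,ds\Big].
\]
By \eqref{state} and \eqref{Yest},
\[
\E_t\Big|\xi-Y(t)-\int_t^TZ\,dW\Big|^2\le\cC T\,\cJ(t,x;u).
\]
Also, the weights in $\ell$ and $G_1(T)$ are at most $e^{LT}$ times the corresponding weights at time $t$. It follows that
\[
\bV(t,x)\le p_m(\hat\kappa)\,e^{\cC_\e T}\big(1+\cC\e+\cC\sqrt T\big)\,\cJ(t,x;u).
\]
The function $p_m(\cdot)$ is continuous by \eqref{Phi}, and $\hat\kappa\to\kappa$ as $\e\to0$. We finish the proof by choosing first $\e$ and then $T_0$ small.
\end{proof}

\end{document}
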